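\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sr}{\operatorname{stab-rank}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Understanding the Frequency Bias of Patch Embeddings:\\ A Short Proof by Moments}
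\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many time series foundation models embed patches of their input with a two-layer ReLU network. A theorem of Yu et al.\ says that such an embedding has low numerical rank on patches from one frequency band and, for random weights, high numerical rank on patches from disjoint bands. Its proof combines three Chernoff-type bounds with two norm estimates from random matrix theory. We give a short, self-contained proof that needs none of them. It replaces the centered ReLU by the identity, follows single vectors through the network, and applies Markov's inequality once. The argument works in all dimensions, gives the optimal order of the rank, and removes an assumption on the bias. We also correct two normalizations in the original statement.
\end{abstract}

\section{Introduction}

A time series foundation model (TSFM) often begins by cutting its input into patches and passing each patch through a small neural network. The later layers see only the embedded patches, so the geometry of this first map affects which frequencies the model can learn. \citet[Theorem~1]{yu2025biases} describe that geometry in two statements. If $n$ patches share a band of width $\omega$, their embeddings have numerical rank $\mathcal{O}(\omega)$. If the patches occupy disjoint bands and the weights are Gaussian, the numerical rank is $\Omega(n)$ with high probability.

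The first statement is a few lines of linear algebra, and the work lies in the second. Its only earlier proof that we know of, the original one, intersects five random events. Three come from tail bounds for the hidden layer, the output, and the bias. The other two come from spectral-norm estimates for Gaussian and sub-Gaussian matrices, which are quoted without proof. This raises a question: how much probability does the theorem need?

In this paper, we show that the moments of a $\chi^2$ variable suffice, together with the AM--GM, Jensen, H\"older, and Markov inequalities. The proof uses no covering net, no concentration inequality, no union bound, and no theorem about random matrices. It rests on three observations.

\begin{itemize}[leftmargin=*]
\item \textbf{One Gaussian Vector $\rightarrow$ Spectral Norm.} Replacing the centered ReLU by the identity can only increase the expectation of a convex function. The resulting linear network is tested on one Gaussian vector, and the length of the output has explicit moments.
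\item \textbf{One Column $\rightarrow$ Frobenius Norm.} A negative moment of the Frobenius norm is controlled by one column. The AM--GM inequality reduces this to a scalar integral, which serves for both layers.
\item \textbf{One Moment $\rightarrow$ Both Ranks.} The two estimates bound a negative moment of the stable rank itself. That bound gives both conclusions at every confidence level.
\end{itemize}

Section~\ref{sec:frequency} states the theorem. See Appendix~\ref{app:proof} for the complete proof, and Appendix~\ref{app:related} for related work and the origins of the ingredients.

\section{Frequency Bias: How Large Is the Rank of an Embedding?}
\label{sec:frequency}

In this section, we state the theorem with explicit constants and recover its original form. For a matrix $\bA$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
\[
\rank_\varepsilon(\bA)=|\{j : \sigma_j>\varepsilon\sigma_1\}|,
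\qquad
\sr(\bA)=\|\bA\|_F^2/\|\bA\|_2^2,
\]
with $\sr(\mathbf{0})=0$. We write $\hat{\bx}$ for the unitary discrete Fourier transform of a patch $\bx\in\R^k$. The embedding, which acts on matrices column by column, is
\[
\bphi(\bx)=\bW_2\relu(\bW_1\bx)+\bb,
\qquad \bW_1\in\R^{m\times k},\quad \bW_2\in\R^{d\times m},\quad \bb\in\R^d .
\]

\begin{thm}\label{thm:main}
Let $B_1,\dots,B_n\subset\{1,\dots,k\}$ be disjoint bands, each of size at most $\omega$. Let $\bV,\bU\in\R^{k\times n}$ have unit columns $\mathbf{v}_i$ and $\mathbf{u}_i$, where all the $\hat{\mathbf{v}}_i$ are supported in one common band and each $\hat{\mathbf{u}}_i$ is supported in $B_i$.
\begin{enumerate}[leftmargin=*]
\item (One band gives a low rank.) Suppose that $\|\bphi(\bV)\|_2\ge\kappa\|\bW_2\|_2\|\bW_1\|_2\|\bV\|_2$ for some $\kappa>0$. Then, for every $\varepsilon>0$,
\[
\varepsilon^2\rank_\varepsilon(\bphi(\bV))\le\sr(\bphi(\bV))\le 1+\kappa^{-2}\omega .
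\]
\item (Disjoint bands give a high rank.) Let $\bW_1$ and $\bW_2$ be independent, with i.i.d.\ $\mathcal{N}(0,\alpha)$ and $\mathcal{N}(0,\beta)$ entries, respectively, where $\alpha,\beta>0$. Let $\bb=-\sqrt{\alpha/(2\pi)}\,\bW_2\one_m$. Given $0<\delta<1$, set
\[
p=\min(m,d),\qquad r=\min(n,m,d),\qquad \eta=3^{-12}\delta^{5/p}.
\]
Then, with probability at least $1-\delta$,
\[
\sr(\bphi(\bU))\ge\eta r,
\qquad
\rank_\varepsilon(\bphi(\bU))\ge(\eta-\varepsilon^2)r\quad\text{for every }\varepsilon>0 .
\]
\end{enumerate}
\end{thm}

\textbf{THE ORIGINAL STATEMENT.} In their first statement, \citet{yu2025biases} assume that $\kappa=\Omega(1)$. Since $\omega\ge1$, we obtain their bounds $\mathcal{O}(\omega)$ and $\mathcal{O}(\varepsilon^{-2}\omega)$, without their additional assumption on the size of $\bb$. In their second statement, they assume that
\[
m\ge a\log(1/\delta),\qquad d\ge a\log(n/\delta),\qquad m>n,\qquad K^{-1}\le m/d\le K,
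\]
where $a>0$ and $K\ge1$ are the universal constants in the asymptotic notation. These conditions give $r\ge n/K$ and $\eta\ge\eta_0:=3^{-12}e^{-5/a}$. For the universal threshold $\varepsilon=\sqrt{\eta_0/2}$, both ranks are therefore at least $\eta_0 n/(2K)=\Omega(n)$ with probability at least $1-\delta$, which is their conclusion.

\textbf{TWO NORMALIZATIONS.} The original statement prints the stable rank without the squares, and the bias without the factor $\sqrt{\alpha}$. The proof of its second part uses the squared ratio and sets $\alpha=1$, in agreement with Theorem~\ref{thm:main}. Both corrections are necessary: the second statement is false for the unsquared ratio, and it is false with the printed bias for every $\alpha\ne1$ (see Appendix~\ref{app:discussion}).

\begin{tcolorbox}[colback=orange!12,colframe=orange!60!black,boxrule=0.4pt,sharp corners]
\textbf{Summary:} On one band, the bandwidth controls the numerical rank, whatever the bias. On disjoint bands, a centered random embedding with $\min(m,d)=\Omega(\log(1/\delta))$ attains a constant fraction of the largest possible rank, $\min(n,m,d)$.
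\end{tcolorbox}

\section{Conclusion}

The frequency bias theorem follows from one positive and one negative moment of the embedded matrix, and each of these can be estimated from a single vector. This removes the random matrix theory from the proof, as well as the relations between $n$, $m$, and $d$ from the statement. We chose the constant $3^{-12}$ to keep the arithmetic short. It is too small to be informative at practical network sizes, where a finer analysis would be needed.

\appendix

\section{Related Work}
\label{app:related}

This section identifies what we take from earlier work. The individual tools are classical, and our contribution is the way they are combined.

\subsection{Ranks of Neural Embeddings}

From \citet{yu2025biases} we keep the Fourier reduction, the factorization through a centered hidden layer, and the plan of reading both ranks from the Frobenius and spectral norms. Our proof of the first statement is theirs, with a projection added to remove the bias. A similar upper bound for residual embeddings appears in \citet{yu2025rank}. We replace the whole probabilistic part of their argument, including the sub-Gaussian norm estimate, whose textbook proof uses covering nets \citep[Section~4.4]{vershynin2018}. In nearby settings, \citet{davis2025} give upper bounds on the stable rank of post-activation matrices, and \citet{becchetti2026} study the exact rank and least singular value of random feature matrices.

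\subsection{Random Test Vectors}

Estimating a spectral norm with a random vector goes back at least to \citet{dixon1983}, and we regard the moment version in Step~I below as folklore. The fact that Gaussian factors multiply the length of a vector by independent $\chi$ variables was used by \citet{cohen1984}. The closest argument to Step~I that we know is that of \citet{hanin2021}, who combine these two ideas, through small-ball estimates, to study products of Gaussian matrices without nets.

\subsection{Convex Order}

Inequality~\eqref{eq:convex} below is an instance of the cut criterion of \citet{karlin1963} and \citet{ohlin1969}. Up to a constant factor, Gaussian domination in convex order holds for all centered sub-Gaussian vectors \citep{vanhandel2025,song2026}. We invoke neither result, because the ReLU case has a direct pointwise proof.

\section{Details of the Frequency Bias (from Section~\ref{sec:frequency})}

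We first prove Theorem~\ref{thm:main} and then explain the two corrected normalizations.

\subsection{The Proof}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Splitting the sum $\sr(\bA)=\sum_j\sigma_j^2/\sigma_1^2$ at the threshold $\varepsilon^2$ gives
\begin{equation}\label{eq:ranks}
\varepsilon^2\rank_\varepsilon(\bA)\le\sr(\bA)\le\rank_\varepsilon(\bA)+\varepsilon^2\rank(\bA).
\end{equation}

\textbf{Proof of the First Statement.} The columns of $\bV$ are combinations of at most $\omega$ Fourier modes, so $\rank(\bV)\le\omega$ and $\|\bV\|_F^2\le\omega\|\bV\|_2^2$. Let $\bA=\bphi(\bV)$, and let $\bP$ be the orthogonal projection onto the span of $\bb$. Since $\rank(\bP\bA)\le1$ and $|\relu(t)|\le|t|$,
\begin{align*}
\|\bA\|_F^2
&=\|\bP\bA\|_F^2+\|(\mathbf{I}-\bP)\bW_2\relu(\bW_1\bV)\|_F^2\\
&\le\|\bA\|_2^2+\omega\|\bW_2\|_2^2\|\bW_1\|_2^2\|\bV\|_2^2
\le(1+\kappa^{-2}\omega)\|\bA\|_2^2 .
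\end{align*}
Together with \eqref{eq:ranks}, this proves the first statement.

\textbf{Proof of the Second Statement.} Write $g\sim\mathcal{N}(0,1)$ and $\bg_\ell\sim\mathcal{N}(\mathbf{0},\mathbf{I}_\ell)$. Let $\mu=\E\relu(g)=1/\sqrt{2\pi}$ and $\psi(t)=\relu(t)-\mu$. By Parseval's identity, $\bU$ has orthonormal columns. Hence $\bG=\bW_1\bU/\sqrt{\alpha}$ and $\bW=\bW_2/\sqrt{\beta}$ are independent matrices with i.i.d.\ standard Gaussian entries, and
\[
\bphi(\bU)=\sqrt{\alpha\beta}\,\bY,\qquad \bY=\bW\bR,\qquad R_{ij}=\psi(G_{ij}).
\]
Both ranks are invariant under scaling, so we work with $\bY$. For a fixed vector $\bz$, the vector $\bW\bz$ is distributed as $\|\bz\|_2\,\bg_d$, and the analogous fact holds for $\bG$.

\begin{itemize}[leftmargin=*]
\item \textbf{Step I: the spectral norm.} Every convex function $F:\R\to\R$ satisfies
\begin{equation}\label{eq:convex}
\E F(\psi(g))\le\E F(g).
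\end{equation}
Indeed, $\psi(g)$ and $g$ have the same mean, so we may subtract a supporting line and assume that $F$ is minimized at $-\mu$. Since $\psi(t)$ always lies between $-\mu$ and $t$, we then have $F(\psi(t))\le F(t)$ for all $t$. Applying \eqref{eq:convex} to one entry of $\bR$ at a time, conditionally on $\bW$ and the other entries, gives $\E\|\bY\|_2^{2p}\le\E\|\bW\bG\|_2^{2p}$.

Let $M_\ell=\E\|\bg_\ell\|_2^{2p}=\ell(\ell+2)\cdots(\ell+2p-2)$, the $p$th moment of $\chi^2_\ell$. Take $\bx\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$ independent of $\bW$ and $\bG$. A fixed matrix $\bA$ with leading right singular vector $\mathbf{v}$ satisfies $\|\bA\bx\|_2\ge\|\bA\|_2|\mathbf{v}^\top\bx|$, where $\mathbf{v}^\top\bx\sim\mathcal{N}(0,1)$. Therefore
\begin{equation}\label{eq:upper}
\E\|\bY\|_2^{2p}
\le\frac{\E\|\bW\bG\bx\|_2^{2p}}{M_1}
=\frac{M_dM_mM_n}{M_1}
\le\Bigl(\frac{3^4\,dmn}{r}\Bigr)^{p}.
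\end{equation}
The last step uses $M_\ell\le(3\max(\ell,p))^p$, $M_1\ge p!\ge(p/3)^p$, and $\max(n,p)/p=n/r$.

\item \textbf{Step II: the Frobenius norm.} Let $\xi$ be either $g$ or $\psi(g)$. On the open interval $(-\mu,\mu)$, the law of $\xi$ has a density bounded by $\mu$, so $\E|\xi|^{-1/2}\le\mu^{-1/2}+4\mu^{3/2}<3$. Suppose that $\bz$ consists of $\ell\ge p$ independent copies of $\xi$. The AM--GM inequality $\|\bz\|_2^2\ge\ell\prod_i|z_i|^{2/\ell}$ and the concavity of $t\mapsto t^{p/\ell}$ give
\[
\E\|\bz\|_2^{-p/2}\le\ell^{-p/4}\bigl(\E|\xi|^{-p/(2\ell)}\bigr)^{\ell}\le3^p\,\ell^{-p/4}.
\]
This applies both to $\bg_d$ and to the first column $\bz_1$ of $\bR$. Now $\|\bY\|_F^2/n$ is the average of $n$ variables, each distributed as $\|\bW\bz_1\|_2^2$. By the convexity of $t\mapsto t^{-p/4}$,
\begin{equation}\label{eq:lower}
\E\|\bY\|_F^{-p/2}
\le n^{-p/4}\,\E\|\bg_d\|_2^{-p/2}\,\E\|\bz_1\|_2^{-p/2}
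\le\Bigl(\frac{3^8}{dmn}\Bigr)^{p/4}.
\end{equation}
In particular, $\bY\ne\mathbf{0}$ almost surely.

\item \textbf{Step III: the ranks.} By H\"older's inequality, \eqref{eq:upper}, and \eqref{eq:lower},
\[
\E\bigl[\sr(\bY)^{-p/5}\bigr]
\le\bigl(\E\|\bY\|_2^{2p}\bigr)^{1/5}\bigl(\E\|\bY\|_F^{-p/2}\bigr)^{4/5}
\le(3^{12}/r)^{p/5}.
\]
Markov's inequality gives $\mathbb{P}(\sr(\bY)<\eta r)\le(3^{12}\eta)^{p/5}=\delta$. Since $\rank(\bY)\le r$, the bound on the $\varepsilon$-rank follows from \eqref{eq:ranks}.\qedhere
\end{itemize}
\end{proof}

\subsection{Discussion of Technical Details}
\label{app:discussion}

The following remarks concern the formulation of the theorem and are not used in its proof.

\begin{itemize}[leftmargin=*]
\item \textit{Why must the stable rank be the squared ratio?}

A nonzero matrix with $n$ columns satisfies $1\le\|\bA\|_F/\|\bA\|_2\le\sqrt{n}$, so the unsquared ratio cannot be $\Omega(n)$. The first statement holds under either convention, because the ratio is at most its square.

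\item \textit{Why must the bias contain $\sqrt{\alpha}$?}

With the printed choice $\bb=-\mu\bW_2\one_m$, we have
\[
\bphi(\bU)/\sqrt{\alpha\beta}=\bY+\mu(1-\alpha^{-1/2})\,\bW\one_m\one_n^\top .
\]
Fix $\alpha\ne1$. Take $m=d=n+1$, $k=3n$, and $\omega=2$, and let $\mathbf{u}_i$ be the normalized cosine of frequency $i$. As $n\to\infty$, with probability tending to one, \eqref{eq:upper} gives $\|\bY\|_2\le18m$ and the law of large numbers gives $\|\bW\one_m\one_n^\top\|_2\ge m\sqrt{n}/2$. The second summand has rank one, so $\sigma_2(\bphi(\bU))/\sigma_1(\bphi(\bU))=\mathcal{O}(n^{-1/2})$. Thus the stable rank stays bounded, and so does the $\varepsilon$-rank for every fixed $\varepsilon>0$.

\item \textit{What remains true for an arbitrary bias?}

For any $\bb$, the matrix $\bA=\bphi(\bU)/\sqrt{\alpha\beta}$ differs from $\bY$ by a matrix of rank at most one. Weyl's inequalities give $\sigma_j(\bA)\ge\sigma_{j+1}(\bY)$ and $\sigma_2(\bA)\le\sigma_1(\bY)$. Hence, with probability at least $1-\delta$, at least $(\eta-\varepsilon^2)r-1$ singular values of $\bphi(\bU)$ exceed $\varepsilon\sigma_2(\bphi(\bU))$. Centering is needed only to control the leading singular value.
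\end{itemize}

\end{document}
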